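\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Convex Compositions and Fully Linear Accuracy\\
from Values Known Only up to Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In derivative-free optimization, a nonsmooth objective $g\circ F$, with $g$ convex and $F:\R^n\to\R^m$ smooth, is commonly approximated by modelling each component of $F$. On a ball of radius $\Delta$ this gives function values to order $\Delta^2$, and the subdifferential at the centre to order $\Delta$. We ask whether the same accuracy is available when $g$ is invariant under a compact group $G$ and each evaluation reveals only the $G$-orbit of $F(y)$. The data might be unlabelled components, magnitudes, eigenvalues, or a tensor in an unknown frame. We prove that it is, for every $G$, using $O(n)$ adaptively chosen evaluations. The number of evaluations does not grow as $\Delta\to0$, and no nondegeneracy is assumed. We also show that a bounded number of points chosen in advance suffices for the function values if and only if $G$ is finite.
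\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) treats problems in which the objective can be evaluated, typically by running a simulation, but its derivatives are unavailable. Model-based methods fit a simple function to a few evaluations near the current point $\bar x$. Their analysis rests on two facts about smooth objectives \cite{CSV}. There are \emph{fully linear} models, with errors $O(\Delta^2)$ in value and $O(\Delta)$ in gradient on the ball $B_\Delta(\bar x)$. Moreover, the number of evaluations needed to build one is independent of $\Delta$.

Both facts have counterparts for nonsmooth objectives $f=g\circ F$, where $g$ is a known convex function and $F$ is smooth. Algorithms were developed for the max-function in \cite{HN} and for the $\ell_1$ norm in \cite{LMW}. Hare \cite{Hare} treated every convex lower semi-continuous (lsc) $g$ with $F(\bar x)\in\mathrm{int}(\dom(g))$. He showed that if $\tilde F$ is fully linear in each component, then $g\circ\tilde F$ approximates $f$ to $O(\Delta^2)$ on $B_\Delta(\bar x)$. If also $\tilde F(\bar x)=F(\bar x)$, then the two subdifferentials at $\bar x$ are within $O(\Delta)$ of each other.

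This approach asks the simulation for more than $g$ uses. The max-function ignores the order of the components, and the $\ell_1$ norm also ignores their signs. A spectral function ignores eigenvectors, and a rotation-invariant function of a tensor ignores the frame. In each case $g$ is invariant under a compact group $G$, and a simulation may report $F(y)$ only up to an element of $G$ that changes from one call to the next. The components of $F$ can then no longer be modelled. For instance, if $G=O(2)$, then $F(y)=(\cos y,\sin y)$ cannot be told apart from a constant. In this paper, we ask whether the conclusions of \cite{Hare} survive when its hypothesis is out of reach in this way.

The closest work we know concerns unordered values. Opalka and Domcke \cite{OD} and Gutleb, Barrett, Westermayr and Ortner \cite{GBWO} fit symmetric polynomials of the values and then extract roots. In the analysis of \cite[\S4]{GBWO}, a fitting error $\varepsilon$ becomes $\varepsilon^{1/\ell}$ where $\ell$ values meet, so accuracy is lost exactly where $f$ may be nonsmooth. Pradovera and Borghi \cite{PB} match eigenvalues between adaptively chosen samples, refining until a tolerance is met. For general compact groups, \cite{AKLM,PR} construct regular lifts of a curve of orbits that is given in its entirety. We know of no published result that attains the order of the smooth theory for general $G$ from a bounded number of samples.

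We find that no order of accuracy is lost. For every compact $G$, a number of evaluations proportional to $n$ determines an affine map whose orbits are within $O(n\Delta^2)$ of those of $F$ throughout $B_\Delta(\bar x)$ (Section \ref{sec:orbit}). The main tool is a theorem on recovering the square root of a nonnegative function from boundedly many inexact values (Section \ref{sec:sqrt}). Both bounds of \cite{Hare} follow, for all invariant $g$ at once (Sections \ref{sec:values} and \ref{sec:subdiff}). We also show that adaptive sampling is needed precisely when $G$ is infinite, and that values of $f$ alone are not enough.

\section{Orbit Evaluations and other Notation}\label{sec:notation}

Throughout, $G$ is a compact subgroup of the orthogonal group $O(m)$, and
\[
d(u,v)=\min_{\gamma\in G}\|u-\gamma v\|
\]
is the distance between the orbits of $u$ and $v$. It satisfies the triangle inequality. Balls are closed, and matrices carry the operator norm unless the Frobenius norm $\|\cdot\|_F$ is indicated. We assume that $F:\R^n\to\R^m$ is $\mathcal C^1$ and that, for a known $K>0$,
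\begin{equation}\label{eq:taylor}
\|F(y)-A_0(y)\|\le K\|y-\bar x\|^2,\qquad A_0(y)=F(\bar x)+\nabla F(\bar x)(y-\bar x),
\end{equation}
on the ball in which we sample. This holds if $\nabla F$ is $2K$-Lipschitz there.

\begin{definition}[Orbit Evaluations and Consistent Models]
An \emph{orbit evaluation} at $y$ returns the set $\{\gamma F(y):\gamma\in G\}$. A \emph{sampling rule} chooses each evaluation point deterministically from the earlier answers. An affine map $A:\R^n\to\R^m$ is a \emph{consistent model} if
\[
d(A(y),F(y))\le K\|y-\bar x\|^2\qquad\text{at every point $y$ evaluated so far.}
\]
\end{definition}

Consistency can be checked from the data, and $A_0$ is always consistent. Our task is to sample so that all consistent models have nearly the same orbits.

A semialgebraic set has \emph{complexity} at most $\beta$ if it is a Boolean combination of sign conditions on at most $\beta$ polynomials, of degree at most $\beta$, in at most $\beta$ variables. The complexity of a map is that of its graph. Coefficients do not enter the complexity. We use two standard facts \cite{BCR,vdD}. A set defined from semialgebraic sets by a first-order formula is semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. In both cases the resulting complexity is bounded in terms of the formula and the given complexities. The group $G$ is a real algebraic set, so $d$ is semialgebraic.

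We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Finally, we need a form of Glaeser's inequality \cite{Glaeser}. If $0\le\varphi\le B$ and $|\varphi''|\le B$ on $[-\frac12,\frac12]$, then
\begin{equation}\label{eq:glaeser}
|\varphi'(0)|\le 3\sqrt{B\varphi(0)}.
\end{equation}
This is clear if $\varphi(0)=0$. Otherwise, put $s=\frac12\sqrt{\varphi(0)/B}$ in $0\le\varphi(0)-|\varphi'(0)|s+Bs^2/2$.

\section{Square Root Approximations}\label{sec:sqrt}

The squared distance from $A_0(y)$ to a given orbit will turn out to be locally comparable to a nonnegative function $Q$ in a known finite-dimensional space. Our data give $\sqrt Q$ with a uniform error. Plain interpolation of $Q$ does not preserve that error where $Q$ is small. This section shows that a bounded number of adaptive queries does. We begin with two lemmas in one variable.

\begin{lemma}\label{lem:convex}
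Let $S\subset\R$ be a known finite set, and let $\psi(\sigma)=\max_{a\in S}(b_a+a\sigma)$, with unknown $b_a\in[-\infty,\infty)$ not all equal to $-\infty$. Suppose $\psi$ can be evaluated with error at most $\varepsilon$ on a compact interval $J$. Then $C$ adaptive evaluations determine $\psi$ on $J$ to within $C\varepsilon$, where $C$ depends only on $S$.
\end{lemma}

\begin{proof}
Let $P_0$ consist of the endpoints of $J$. Having evaluated on $P_i$, draw a line of each slope in $S$ through each recorded data point. Form $P_{i+1}$ by adding to $P_i$ the abscissae at which two such lines of different slopes cross, projected onto $J$.

Call a line $b_a+a\sigma$ \emph{seen} at time $i$ if it attains the maximum at a point of $P_i$. For some $i\le|S|$, no new line is seen at time $i+1$. Let $\psi_i\le\psi$ be the maximum of the lines seen at time $i$, so that $\psi_i=\psi$ on $P_{i+1}$. Every breakpoint of $\psi_i$ in $J$ is within $C\varepsilon$ of $P_{i+1}$. As both functions are Lipschitz, $\psi\le\psi_i+C\varepsilon$ at these breakpoints and at the ends of $J$. By convexity the same holds on all of $J$.

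Between consecutive points of $P_{|S|+1}$, the function $\psi_i$ is affine except within $C\varepsilon$ of the two ends. Hence the piecewise linear interpolant of the answers on $P_{|S|+1}$ is within $C\varepsilon$ of $\psi$.
\end{proof}

For the rest of this section, constants and the phrase ``boundedly many'' depend only on the complexity bound $\beta$. The next lemma collects Bernstein-type inequalities for algebraic functions, in the spirit of \cite{RY}.

\begin{lemma}\label{lem:local}
Let $w_1,\dots,w_D$ be linearly independent, analytic, semialgebraic functions of complexity at most $\beta$ on a bounded open interval $I$, with $D\le\beta$. Let $V$ be their span. There is a set $T_0\subset\R$ of boundedly many points, including the ends of $I$, with the following property. Given a finite set $T\supseteq T_0$, put
\[
\delta(t)=\dist(t,T),\qquad \|h\|_t=\sum_{j<D}\delta(t)^j|h^{(j)}(t)|.
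\]
Then, for all $h\in V$ and $t\in I\setminus T$:
\begin{enumerate}
\item[(a)] If $|t'-t|\le\delta(t)/2$, then $\|h\|_{t'}\asymp\|h\|_t$, and $\delta(t)^j|h^{(j)}(t')|\lesssim\|h\|_t$ for $j\le D$.
\item[(b)] $\|h\|_t\asymp\max_{0\le i<D}|h(t+i\kappa\delta(t))|$, for a constant $\kappa\in(0,\frac1{2D}]$.
\item[(c)] Write half of a component of $I\setminus T$ as $\{c\pm s:0<s\le s_0\}$, with $c\in T$. Then $(0,s_0]$ splits, independently of $h$, into boundedly many intervals on each of which
\[
\|h\|_{c\pm s}\asymp\max_{a\in S}q_as^a .
\]
The numbers $q_a\ge0$ depend on $h$ and the interval. The finite set $S$ depends only on $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_j$ be the Wronskian of $w_1,\dots,w_j$, and let $W_0=1$. None of the $w_j$ or $W_j$ vanishes identically. Each is a root $Y$ of an irreducible polynomial $\sum_l p_l(t)Y^l$ of bounded degree. Let $\Sigma\subset\mathbb C$ consist of the ends of $I$, the zeros of all the nonzero coefficients $p_l$, and the zeros of the discriminants. Along paths in $\mathbb C\setminus\Sigma$, the functions continue analytically, have boundedly many branches, and do not vanish. Set $T_0=\{\mathrm{Re}\,\zeta:\zeta\in\Sigma\}$ and $\ell(z)=\dist(z,\Sigma)$, so that $\delta\le\ell$ on $I$.

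Let $W$ be a branch of some $W_j$ on the disc $|z'-z|\le\ell(z)/2$. On this disc $|p_l(z')|\asymp|p_l(z)|$. At each $z'$, the two largest terms of $\sum_l p_lW^l=0$ are comparable. So $\log|W(z')|$ is within a constant of one of the numbers $(l'-l)^{-1}\log|p_l(z)/p_{l'}(z)|$. As the disc is connected, $\log|W|$ has bounded oscillation on it. Therefore $|(\log W)^{(i)}(z)|\lesssim\ell(z)^{-i}$ for $1\le i\le D$.

By the classical Frobenius factorization, every $h\in V$ satisfies
\[
(\tfrac{d}{dz}-\alpha_D)\cdots(\tfrac{d}{dz}-\alpha_1)h=0,\qquad \alpha_j=\bigl(\log (W_j/W_{j-1})\bigr)'.
\]
Expanding the product gives, on every branch,
\begin{equation}\label{eq:ode}
|h^{(D)}(z)|\lesssim\sum_{j<D}\ell(z)^{j-D}|h^{(j)}(z)|.
\end{equation}
Gronwall's inequality now yields the following, for any $s>0$.
\begin{equation}\label{eq:gronwall}
\text{Along a path of length $\lesssim s$ on which $\ell\gtrsim s$, the sum }
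\sum_{j<D}s^j|h^{(j)}|\text{ varies by a bounded factor.}
\end{equation}
Part (a) follows from \eqref{eq:ode} and \eqref{eq:gronwall}.

In (b), one inequality follows from (a). For the other, consider the Taylor polynomial of $h$ at $t$ of degree $D-1$. By equivalence of norms on polynomials, its largest modulus at the $D$ nodes is $\gtrsim\kappa^{D-1}\|h\|_t$. By (a), the remainder at the nodes is $\lesssim\kappa^D\|h\|_t$. It suffices to take $\kappa$ small.

For (c), we may take the sign to be $+$. On each interval $|\zeta-c|/4\le s\le4|\zeta-c|$, with $\zeta\in\Sigma\setminus\{c\}$, the quantity $\|h\|_{c+s}$ varies by a bounded factor, by (a). Let $J$ be a component of the rest of $(0,s_0]$. The annulus $\bigcup_{s\in J}\{s/4\le|z-c|\le4s\}$ avoids $\Sigma$. So for an integer $\mu$ depending only on $\beta$, we have a Laurent expansion
\[
h(z)=\sum_{l\in\mathbb Z}h_l(z-c)^{l/\mu}
\]
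on its $\mu$-fold cover. For $s\in J$, \eqref{eq:gronwall} gives $|h|\lesssim\|h\|_{c+s}$ over the circles of radii $s/2$ and $2s$ about $c$. Cauchy's estimate and termwise differentiation give
\[
|h_l|s^{l/\mu}\lesssim2^{-|l|/\mu}\|h\|_{c+s},\qquad
\|h\|_{c+s}\le C\sum_l(1+|l|)^D|h_l|s^{l/\mu}.
\]
For a large constant $l_0$, the terms with $|l|>l_0$ contribute at most $\frac12\|h\|_{c+s}$ to the last expression. Hence $\|h\|_{c+s}\asymp\max_{|l|\le l_0}|h_l|s^{l/\mu}$ on $J$.
\end{proof}

\begin{theorem}[Square Root Approximations]\label{thm:sqrt}
For every $\beta$ there is a constant $C_\beta$ with the following property. Suppose $X\subset\R^k$ is bounded, $w:X\to\R^D$ is a bounded semialgebraic map of complexity at most $\beta$, and $\varepsilon>0$. A query at a point of $X$ returns a real number. Say that a linear combination $Q$ of $w_1,\dots,w_D$ \emph{fits} if $Q\ge0$ on $X$ and the answer to each query $x$ is within $\varepsilon$ of $\sqrt{Q(x)}$. Then there is an adaptive strategy with at most $C_\beta$ queries, after which any two functions $Q,Q'$ that fit satisfy
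\[
|\sqrt{Q(x)}-\sqrt{Q'(x)}|\le C_\beta\,\varepsilon\qquad\text{for all }x\in X.
\]
\end{theorem}

Notice that $C_\beta$ depends neither on $\varepsilon$ nor on the sizes of $X$, $w$ and $Q$.

\begin{proof}
If at some time no function fits, we stop. Steps 1--3 treat $k=1$.

By scaling, assume $\varepsilon=1$. Adjoin the constant function to $w$, and replace $Q$ by $Q+1$ and each answer $a$ by $\sqrt{a^2+1}$. This changes the conclusion by at most $1$. We may thus restrict attention to $Q\ge1$, and each answer then satisfies
\begin{equation}\label{eq:answer}
a^2\asymp Q,\qquad|a^2-Q|\le3\sqrt Q.
\end{equation}
Split $X$ into boundedly many points, which we query, and open intervals on which $w$ is analytic. Fix one such interval $I$. Discard dependent components of $w$, and use the notation of Lemma \ref{lem:local}. If $D=1$, then $Q$ is constant and one query suffices, so let $D\ge2$.

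\emph{Step 1: one round.} Let $T\supseteq T_0$ have boundedly many points. We show that boundedly many queries produce $\hat Q\in V$ such that every $Q$ that fits satisfies
\begin{equation}\label{eq:round}
\|Q-\hat Q\|_t\lesssim\|Q\|_t^{1/2}\qquad\text{for all }t\in I\setminus T.
\end{equation}
Given a weight $\omega$ on $I\setminus T$ with positive infimum, choose nodes $t_1,\dots,t_D$ at which $|\det(w_i(t_j)/\omega(t_j))|$ is at least half its supremum. These are approximate weighted Fekete points, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
\frac{|h(t)|}{\omega(t)}\le2\sum_{j=1}^D\frac{|h(t_j)|}{\omega(t_j)}\qquad\text{for all }h\in V,\ t\in I\setminus T.
\end{equation}

First query the nodes for $\omega=1$. This confines $Q$ to a known bounded subset of $V$. Since $w$ is bounded, its one-sided Puiseux expansions at points $c\in T$ have no negative powers. So, as $s\to0$, $\|Q\|_{c\pm s}$ converges to a limit that is at least $1$, uniformly over the $Q$ that fit. There is therefore a known $s_1>0$ such that $\|Q\|_{c\pm s}\asymp\|Q\|_{c\pm s_1}$ for $s\le s_1$.

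By Lemma \ref{lem:local}(b) and \eqref{eq:answer}, $D$ queries give $\log\|Q\|_t$ at any chosen $t$ with bounded error. For $s\ge s_1$, apply Lemma \ref{lem:convex} in the variable $\log s$ on the closure of each interval from Lemma \ref{lem:local}(c). We obtain a known weight with $\omega(t)\asymp\|Q\|_t^{1/2}\ge1$ on $I\setminus T$. Query the nodes for this weight, and let $\hat Q$ interpolate the squared answers. By \eqref{eq:answer} and \eqref{eq:cramer}, $|Q-\hat Q|\lesssim\omega$. Parts (a) and (b) of Lemma \ref{lem:local} turn this into \eqref{eq:round}.

\emph{Step 2: each round lowers the order of vanishing.} At a point $t$, write $a_j=\delta(t)^j|Q^{(j)}(t)|$ and $\Theta=\|Q\|_t=\sum_{j<D}a_j$. Consider the statement
\begin{equation}
\Theta\lesssim a_0+\dots+a_\nu\qquad\text{for all $t\in I\setminus T$ and all $Q$ that fit.}\tag{$P_\nu$}
\end{equation}
The statement $(P_{D-1})$ holds for $T_0$. Suppose $(P_\nu)$ holds for $T$, with $\nu\ge2$. Run Step 1. Form $T'$ by adding to $T$ the zeros of $\hat Q^{(\nu-1)}$ in $I$, unless this function vanishes identically. Boundedly many points are added. We claim that $(P_{\nu-1})$ holds for $T'$.

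Fix $t\in I\setminus T'$ and put $\theta=\dist(t,T')/\delta(t)\le1$. Passing to $T'$ replaces $a_j$ by $\theta^ja_j$, so we must prove
\begin{equation}\label{eq:goal}
\theta^\nu\Theta\lesssim\sum_{j<\nu}\theta^ja_j.
\end{equation}
Let $c_0>0$ be a small constant. If $\sum_{j<\nu}a_j\ge c_0\Theta$, then \eqref{eq:goal} is immediate. Otherwise $(P_\nu)$ gives $a_\nu\gtrsim\Theta$. Also $a_{\nu-1}\le c_0\Theta$, and $a_0\ge1$ gives $\sqrt\Theta\le\sqrt{c_0}\,\Theta$. Put $\varphi(s)=\delta(t)^{\nu-1}\hat Q^{(\nu-1)}(t+s\delta(t))$. By \eqref{eq:round} and Lemma \ref{lem:local}(a),
\[
|\varphi(0)|\lesssim a_{\nu-1}+\sqrt\Theta\lesssim\sqrt{c_0}\,\Theta,\qquad
|\varphi'(0)|\gtrsim\Theta,\qquad
|\varphi''|\lesssim\Theta\ \text{ on }[-\tfrac12,\tfrac12].
\]
For small $c_0$, it follows that $\varphi$ has a zero $s$ with $|s|\lesssim|\varphi(0)|/\Theta$. Thus
\[
\theta\lesssim a_{\nu-1}/\Theta+\Theta^{-1/2}.
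\]
If the first term is the larger, then $\theta^\nu\Theta\lesssim\theta^{\nu-1}a_{\nu-1}$. If the second is, then $\theta^\nu\Theta\le\theta^2\Theta\lesssim1\le a_0$. This proves \eqref{eq:goal}.

\emph{Step 3: positivity.} After $D-2$ rounds, $(P_1)$ holds. Inequality \eqref{eq:glaeser}, applied to $s\mapsto Q(t+s\delta(t))$, gives $a_1\lesssim\sqrt{a_0\Theta}$. Hence $\Theta\lesssim a_0+a_1\lesssim\sqrt{a_0\Theta}$, which means $\|Q\|_t\lesssim Q(t)$. One more round gives $|Q-\hat Q|\lesssim\sqrt Q$ on $I\setminus T$, and by continuity on $I$. So for every $Q$ that fits, $\sqrt Q$ is within a constant of $\sqrt{\max\{\hat Q,0\}}$. This settles $k=1$.

\emph{Step 4: induction on $k$.} We run the strategy for $k=1$ on all vertical lines at once, much as in parametric search \cite{Megiddo}. Write $x=(x',t)\in\R^{k-1}\times\R$, and let $X'$ be the projection of $X$. For every $x'\in X'$ and every tolerance $\varepsilon'>0$, the fibre over $x'$ has a strategy with exactly $N_1$ queries and final error $C_1\varepsilon'$. Here $N_1$ and $C_1$ depend only on $\beta$.

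These strategies can be chosen semialgebraically. Call a record of $j$ queries and answers \emph{winning} if the error $C_1\varepsilon'$ can be guaranteed with $N_1-j$ further queries. This is a first-order condition on $x'$, $\varepsilon'$ and the record. The empty record is winning. For $j<N_1$, a winning record has a next query that keeps it winning whatever the answer. Semialgebraic selection therefore gives strategies
\[
t_j=\phi_j(x',\varepsilon',a_1,\dots,a_{j-1}),\qquad j=1,\dots,N_1,
\]
of bounded complexity, where the $a_i$ now denote the answers.

Fix $\varepsilon'$. We define semialgebraic functions $t_j(x')$ and $a_j(x')$ on $X'$ in turn. Given $a_1,\dots,a_{j-1}$, define $t_j(x')$ by the formula above. Apply the case $k-1$, with tolerance $\varepsilon$, to the bounded map $x'\mapsto w(x',t_j(x'))$. Let $a_j$ be the square root of any function that fits this smaller problem. Then every $Q$ that fits the original problem satisfies
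\[
|a_j(x')-\sqrt{Q(x',t_j(x'))}|\le C^{(j)}\varepsilon\qquad\text{for all }x'\in X'.
\]
The complexities that occur are bounded in terms of $\beta$ alone, since $\varepsilon'$ and the actual answers enter only as coefficients. The same is then true of $C^{(j)}$ and of the number of queries. We may thus take $\varepsilon'=\varepsilon\max_jC^{(j)}$ from the outset. Any two functions that fit the actual answers then fit the simulated record on every fibre, with tolerance $\varepsilon'$. Their square roots differ by at most $C_1\varepsilon'$.
\end{proof}

\section{Orbit Approximations}\label{sec:orbit}

To use Theorem \ref{thm:sqrt}, we need invariant polynomials that behave like squared distances to orbits. These exist up to a scale set by the nearest point of higher symmetry.

Define the \emph{size} of a compact Lie group to be the pair (dimension, number of components), ordered lexicographically. A proper closed subgroup has strictly smaller size. Let $G_v$ be the stabilizer of $v$, and put
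\[
\rho(v)=\dist\bigl(v,\{v':G_{v'}\text{ has larger size than }G_v\}\bigr).
\]
By Hardt's triviality theorem \cite{BCR}, the stabilizers have finitely many sizes, and each size occurs on a semialgebraic set. Let $Z_j$ be the set of points whose stabilizer has one of the $j+1$ largest sizes. These sets increase to $\R^m$, and they are closed by the slice theorem \cite{Bredon}. The set $Z_0$ is the subspace of fixed points, on which $\rho=\infty$. For $v\in Z_j\setminus Z_{j-1}$ we have $0<\rho(v)=\dist(v,Z_{j-1})\le\|v\|$.

Let $\pi=(\pi_1,\dots,\pi_l)$ list generators of the algebra of $G$-invariant polynomials. The map $\pi$ separates orbits. Schwarz's theorem \cite{Schwarz} states that every $G$-invariant $\mathcal C^\infty$ function on $\R^m$ equals $\varphi\circ\pi$ for some $\varphi\in\mathcal C^\infty(\R^l)$.

\begin{lemma}\label{lem:invariant}
Let $R\ge1$. There are $G$-invariant polynomials $P_v$ of bounded degree, depending semialgebraically on $v\in\R^m$, such that
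\begin{equation}\label{eq:Pv}
P_v(u)\asymp d(u,v)^2\qquad\text{and}\qquad|\sqrt{P_v(u)}-\sqrt{P_v(u')}|\lesssim d(u,u')
\end{equation}
whenever $d(u,v)$ and $d(u',v)$ are at most $R\rho(v)$. The degree and the constants depend only on $G$ and $R$. For $v\in Z_0$ we may take $P_v(u)=\|u-v\|^2$.
\end{lemma}

\begin{proof}
The last statement is clear. We first prove the first estimate in \eqref{eq:Pv}, for all $R$ and all orthogonal representations of compact Lie groups. We use induction on the size of the group, passing to slice representations as in \cite{AKLM,PR}.

The fixed subspace splits off orthogonally. It adds a squared Euclidean distance to $d^2$ and does not affect $\rho$. So assume that $0$ is the only fixed point. By scaling, assume $\|v\|=1$, and write $\rho=\rho(v)\le1$. By compactness, it suffices to obtain uniform constants for $v$ near a given unit vector $v_0$.

Let $H=G_{v_0}\ne G$, and let $\mathcal N$ be the normal space to the orbit at $v_0$. Write $d_H$ and $\rho_H$ for the quantities attached to the action of $H$ on $\mathcal N$. By the slice theorem, for some $\epsilon>0$ the map $[\gamma,a]\mapsto\gamma(v_0+a)$ is a diffeomorphism from $G\times_H\{a\in\mathcal N:\|a\|<4\epsilon\}$ onto a neighbourhood of the orbit. For $\|a\|,\|b\|\le3\epsilon$ it follows that $G_{v_0+a}=H_a$ and
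\begin{equation}\label{eq:slice}
d(v_0+a,v_0+b)\le d_H(a,b)\le C_0\,d(v_0+a,v_0+b).
\end{equation}
For the second inequality, note that the invariant function $\gamma(v_0+a)\mapsto d_H(a,b)$ is Lipschitz in each local trivialization, uniformly in $b$. It is therefore uniformly Lipschitz on the compact tube $\|a\|\le3\epsilon$.

After moving $v$ within its orbit, we have $v=v_0+b$ with $b\in\mathcal N$ and $\|b\|<\epsilon$. Either $\rho_H(b)=\infty$ or $\rho_H(b)\le\|b\|$, and in both cases $\rho\le\rho_H(b)$. By induction there is an $H$-invariant polynomial $p$ on $\mathcal N$, of degree at most a constant $k$, with
\[
p(a)\asymp d_H(a,b)^2\qquad\text{whenever }d_H(a,b)\le C_0R\rho.
\]
As $p$ is bounded by a constant on $B_\rho(b)$, its coefficients are $O(\rho^{-k})$.

Fix a smooth function $\chi$ equal to $1$ on $[0,2\epsilon]$ and to $0$ on $[3\epsilon,\infty)$. Put $\Phi(\gamma(v_0+a))=\chi(\|a\|)p(a)$, and extend $\Phi$ by zero. Then $\Phi$ is smooth and $G$-invariant. By \eqref{eq:slice}, $\Phi(u)\asymp d(u,v)^2$ whenever $d(u,v)\le\min\{\epsilon,R\rho\}$.

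Apply Schwarz's theorem to the functions $\Phi$ arising from a basis of the $H$-invariant polynomials of degree at most $k$. By linearity, $\Phi=\varphi\circ\pi$, where the derivatives of $\varphi$ of order at most $k+3$ are $O(\rho^{-k})$ on any fixed ball. Let $P$ be the Taylor polynomial of $\varphi$ at $\pi(v)$ of degree $k+2$, composed with $\pi$. For $d(u,v)\le R\rho$ we have $\|\pi(u)-\pi(v)\|\lesssim d(u,v)$, and hence
\[
|P(u)-\Phi(u)|\lesssim\rho^{-k}d(u,v)^{k+3}\lesssim d(u,v)^3.
\]
So $P(u)\asymp d(u,v)^2$ whenever $d(u,v)\le\min\{c,R\rho\}$, for a constant $c>0$.

If $c\le d(u,v)\le R\rho$, then $\rho\ge c/R$, so $|P(u)|\lesssim1$. In this range $\|\pi(u)-\pi(v)\|\gtrsim1$, by compactness and because $\pi$ separates orbits. Thus $P_v=P+\Lambda\|\pi-\pi(v)\|^2$ satisfies the first estimate for a large constant $\Lambda$. This completes the induction.

Now use the first estimate with $4R$ in place of $R$. With its constants fixed, it is a semialgebraic condition on $(v,P_v)$, so $P_v$ can be selected semialgebraically. Let $v\notin Z_0$. On $B_{4R\rho}(v)$ we have $0\le P_v\lesssim\rho^2$, and so $\|\nabla^2P_v\|\lesssim1$ by equivalence of norms on polynomials. By \eqref{eq:glaeser}, $\|\nabla P_v\|\lesssim\sqrt{P_v}$ on $B_{3R\rho}(v)$. Hence $\sqrt{P_v}$ is Lipschitz on that ball, with a uniform constant. Finally, move $u$ and $u'$ within their orbits so that $\|u-v\|=d(u,v)$ and $\|u'-u\|=d(u,u')$. Both then lie in $B_{3R\rho}(v)$, and the second estimate follows.
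\end{proof}

\begin{proposition}\label{prop:inside}
There is a constant $C$, depending only on $n$ and $G$, with the following property. For any $\Delta,r>0$ there is a sampling rule that uses at most $C$ points of $B_\Delta(\bar x)$, including $\bar x$, after which any two consistent models satisfy
\[
d(A(y),A'(y))\le CK(\|y-\bar x\|^2+r^2)\qquad\text{for all }y\in B_\Delta(\bar x).
\]
\end{proposition}

\begin{proof}
Take $\bar x=0$, and put
\[
\eta(y)=K(\|y\|^2+r^2),\qquad\sigma_A(y,v)=d(A(y),v)+\eta(y).
\]
First evaluate at $0$ and at $\Delta e_1,\dots,\Delta e_n$. An orbit determines the norm of its points, so we obtain $\tau$ with $\|A(y)\|\le\tau/2$ on $B_\Delta(0)$ for all consistent $A$. We show by induction on $j$ that, after boundedly many evaluations, all consistent $A,A'$ satisfy
\begin{equation}\label{eq:stage}
\sigma_{A'}(y,v)\le C_j\,\sigma_A(y,v)\qquad\text{for all }y\in B_\Delta(0),\ v\in Z_j.
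\end{equation}
Once $Z_j=\R^m$, the choice $v=A(y)$ proves the proposition. For $\|v\|>\tau$, inequality \eqref{eq:stage} holds with constant $3$, so we consider only $\|v\|\le\tau$.

We first identify a set $X$ of pairs $(y,v)$ that still need attention. For $j=0$, let $X=B_\Delta(0)\times(Z_0\cap B_\tau(0))$ and $R=1$. For $j\ge1$, put $b=C_{j-1}+1$. Comparing $v\in Z_j\setminus Z_{j-1}$ with a nearest point of $Z_{j-1}$ gives
\begin{equation}\label{eq:coarse}
\sigma_{A'}(y,v)\le b\,\bigl(\sigma_A(y,v)+\rho(v)\bigr)
\end{equation}
for all consistent $A,A'$. Fix one model $A_*$ that is consistent at this time, and let
\[
X=\{(y,v):\ \|y\|\le\Delta,\ \|v\|\le\tau,\ v\in Z_j\setminus Z_{j-1},\ \sigma_{A_*}(y,v)\le2b\rho(v)\}.
\]
If $\sigma_{A_*}>2b\rho$, then \eqref{eq:coarse} gives $\sigma_A>\rho$ for every consistent $A$. A second use of \eqref{eq:coarse} then gives \eqref{eq:stage} with constant $2b$. On $X$, \eqref{eq:coarse} gives
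\begin{equation}\label{eq:near}
\sigma_A(y,v)\le R\rho(v),\qquad R=b(2b+1),
\end{equation}
for every consistent $A$. The inequality in \eqref{eq:near} is trivial for $j=0$.

Take $P_v$ from Lemma \ref{lem:invariant}, and define on $X$
\[
Q_A(y,v)=P_v(A(y))/\eta(y)^2\ge0.
\]
This is a linear combination of the known functions $p(v)y^\alpha/\eta(y)^2$, where $p(v)$ is a coefficient of $P_v$ and $y^\alpha$ is a monomial of bounded degree. Their complexity is bounded in terms of $n$ and $G$. They are also bounded on $X$. This is clear for $j=0$. For $j\ge1$, it holds because $Kr^2/(2b)\le\rho(v)\le\tau$ on $X$ and $0\le P_v\lesssim\rho(v)^2$ on $B_{\rho(v)}(v)$.

Run the strategy of Theorem \ref{thm:sqrt}, answering a query $(y,v)$ with $\sqrt{P_v(F(y))}/\eta(y)$. As $P_v$ is invariant, this costs one orbit evaluation. If $A$ remains consistent, as $A_0$ does, then $d(F(y),A(y))\le\eta(y)$. So $d(F(y),v)\le R\rho(v)$ by \eqref{eq:near}. By \eqref{eq:Pv}, the answer is well defined and is within a constant $\varepsilon$ of $\sqrt{Q_A(y,v)}$. Thus $Q_A$ fits, with this tolerance. For any two models that remain consistent, Theorem \ref{thm:sqrt} and \eqref{eq:Pv} give
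\[
d(A'(y),v)\lesssim\sqrt{P_v(A'(y))}\lesssim\sqrt{P_v(A(y))}+\eta(y)\lesssim\sigma_A(y,v)\qquad\text{on }X.
\]
This proves \eqref{eq:stage}.
\end{proof}

The dependence on $n$ can be made linear. Two affine maps into $\R^m$ together depend on at most $2m$ linear forms, so it is enough to work on suitable subspaces of dimension $2m$. The next lemma is a well-conditioned real version of the rank-preserving families of Gabizon and Raz \cite{GR}.

\begin{lemma}\label{lem:subspaces}
For $q\le n$, there are at most $Cn$ matrices $U_i\in\R^{n\times q}$ with $\|U_i\|\le C\sqrt n$ and the following property. For every $E\in\R^{q\times n}$ with orthonormal rows, some $EU_i$ has least singular value at least $1$. The constant $C$ depends only on $q$.
\end{lemma}

\begin{proof}
We use standard Gaussian and covering estimates \cite{Vershynin}. Take $N\ge n$ independent standard Gaussian matrices $U_i$. The expected norm of $[U_1\cdots U_N]$ is at most $\sqrt n+\sqrt{qN}$. So with probability at least $\frac12$,
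\begin{equation}\label{eq:gauss}
\sum_i\|BU_i\|_F^2\le16qN\|B\|_F^2\qquad\text{for all matrices $B$ with $n$ columns.}
\end{equation}
Let $p>0$ be the probability that a $q\times q$ standard Gaussian matrix has least singular value at least $2$. Put $\theta^2=p/(128q)$. The matrices with orthonormal rows have a $\theta$-net, in the Frobenius norm, with at most $(3\sqrt q/\theta)^{qn}$ elements. For $E'$ in the net, Hoeffding's inequality shows that at least $pN/2$ of the $E'U_i$ have least singular value at least $2$, except with probability $e^{-p^2N/2}$. If $N$ is a large multiple of $n$, some outcome has this property for the whole net and also satisfies \eqref{eq:gauss}.

Discard the matrices with $\|U_i\|_F^2>128qn/p$. By \eqref{eq:gauss}, there are at most $pN/8$ of them. Given $E$, take $E'$ in the net with $\|E-E'\|_F\le\theta$. By \eqref{eq:gauss} again, at most $pN/8$ indices have $\|(E-E')U_i\|_F>1$. A suitable index remains.
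\end{proof}

\begin{theorem}[Orbit Approximations]\label{thm:orbit}
For every compact $G\subseteq O(m)$ there is a constant $C_G$ with the following property. For all $n$, $K$, $\bar x$ and $0<r\le\Delta$, there is a sampling rule that uses at most $C_G\,n$ points of $B_{C_G\sqrt n\Delta}(\bar x)$, including $\bar x$, after which every consistent model $\tilde F$ satisfies
\begin{equation}\label{eq:main}
\max\{d(F(y),\tilde F(y)),\ d(A_0(y),\tilde F(y))\}\le C_GK\bigl(n\|y-\bar x\|^2+r^2\bigr)
\quad\text{for all }y\in B_\Delta(\bar x).
\end{equation}
\end{theorem}

\begin{proof}
Take $\bar x=0$. By \eqref{eq:taylor}, it suffices to bound $d(A_0(y),\tilde F(y))$. For $n<2m$, use Proposition \ref{prop:inside}. Otherwise apply Lemma \ref{lem:subspaces} with $q=2m$. Run the rule of Proposition \ref{prop:inside} on the range of each $U_i$, with radius $C\sqrt n\Delta$.

Given a consistent $\tilde F$, choose $E$ with $2m$ orthonormal rows whose span contains the rows of $\nabla A_0$ and $\nabla\tilde F$. Let $i$ be the index provided by the lemma. For $y\in B_\Delta(0)$, put $y'=U_i(EU_i)^{-1}Ey$. Then $\|y'\|\le C\sqrt n\|y\|$ and $Ey'=Ey$. Hence
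\[
d(A_0(y),\tilde F(y))=d(A_0(y'),\tilde F(y'))\lesssim K(\|y'\|^2+r^2)\lesssim K(n\|y\|^2+r^2).
\]
All the subspaces have dimension at most $2m$, so the constants depend only on $G$.
\end{proof}

The order $n$ for the number of points is optimal. If a rule uses fewer than $n$ points on $F=0$, choose a unit vector $a$ orthogonal to all their displacements from $\bar x$. The rule cannot distinguish $F=0$ from $F(y)=a^\top(y-\bar x)\,e_1$.

\section{Function Value Approximations}\label{sec:values}

We can now recover the first bound of \cite{Hare}. The sampling rule does not involve $g$, so a single model serves every invariant outer function.

\begin{theorem}[Function Value Approximations]\label{thm:values}
Suppose $f=g\circ F$, where $g:\R^m\to\R\cup\{\infty\}$ is convex, lsc and $G$-invariant, $F$ satisfies \eqref{eq:taylor} near $\bar x$, and $F(\bar x)\in\mathrm{int}(\dom(g))$. Let $L$ be a Lipschitz constant of $g$ on a ball about $F(\bar x)$. Let $\tilde F_\Delta$ be any consistent model obtained from Theorem \ref{thm:orbit}, and define $\tilde f_\Delta=g\circ\tilde F_\Delta$. Then, for all sufficiently small $\Delta$,
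\[
|f(y)-\tilde f_\Delta(y)|\le2C_GLKn\,\Delta^2\qquad\text{for all }y\in B_\Delta(\bar x).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:main}, there is $\gamma\in G$, depending on $y$, with $\|F(y)-\gamma\tilde F_\Delta(y)\|\le2C_GKn\Delta^2$. For small $\Delta$, both points lie in the ball on which $g$ is $L$-Lipschitz. Since $g(\gamma\tilde F_\Delta(y))=\tilde f_\Delta(y)$, the bound follows.
\end{proof}

Classical interpolation sets are chosen before any value is seen. The next result says exactly when this remains possible. For permutations, the pigeonhole argument in part (a) appears in \cite{BHS}.

\begin{proposition}[Importance of Adaptivity]\label{prop:adaptive}\leavevmode
\begin{enumerate}
\item[(a)] Suppose $G$ is finite. Let $Y\subset B_1(0)$ have $n|G|+1$ points, any $n+1$ of them affinely independent. After evaluation on $\bar x+\Delta Y$, every consistent model satisfies $d(F(y),\tilde F(y))\le C_YK\Delta^2$ on $B_\Delta(\bar x)$, where $C_Y$ depends only on $Y$.
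\item[(b)] Suppose $G$ is infinite and $g$ is a $G$-invariant norm. There is $c>0$ with the following property. For any $\Delta\le1$ and any $N$ points of $\R^n$, there are smooth maps $F_+$ and $F_-$ that satisfy \eqref{eq:taylor} with $K=1$ and have the same orbits at these points, while
\[
\max_{B_\Delta(\bar x)}|g\circ F_+-g\circ F_-|\ge c\,\Bigl(\frac{\Delta}{N+1}\Bigr)^{3/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) At each sample point, $\|A_0(y)-\gamma\tilde F(y)\|\le2K\Delta^2$ for some $\gamma\in G$. One $\gamma$ serves for $n+1$ points. The affine map $A_0-\gamma\tilde F$ is then $O(K\Delta^2)$ on $B_\Delta(\bar x)$.

(b) Take $\bar x=0$ and $h=\Delta/(N+1)$. Choose $a\in[-\Delta,\Delta]$ so that $t=y_1-a$ satisfies $|t|\ge h$ at every sample point. As $G$ is infinite and compact, its Lie algebra contains a matrix $\xi\ne0$. Choose a unit vector $e$ with $\xi e\ne0$. The function $S(s)=\exp(-s\xi)(e+s\xi e)-e$ satisfies $S(0)=S'(0)=0$. Fix a smooth $\chi$ equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. For $0<\epsilon\le h$, put
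\[
F_+(y)=te+\epsilon\,\xi e,\qquad F_-(y)=te+\chi(t/h)\,t\,S(\epsilon/t).
\]
For $|t|\ge h$ we have $F_-=\exp(-\epsilon\xi/t)F_+$, so the orbits agree at the sample points. The map $F_+$ is affine, and the second derivative of $F_-$ is $O(\epsilon^2/h^3)$. Thus \eqref{eq:taylor} holds with $K=1$ when $\epsilon$ is a small constant multiple of $h^{3/2}$. At $y=ae_1$, the two compositions equal $\epsilon\,g(\xi e)$ and $0$.
\end{proof}

One might hope to discard even more of the data and retain only $f(y)$. The following example rules this out.

\begin{example}[Importance of observing the orbit]
Let $n=2$, $\bar x=0$, $g(z)=\max\{\|(z_1,z_2)\|,z_3\}$ and $F(y)=(y_1,y_2,0)$. Suppose an adaptive rule evaluates $f(y)=\|y\|$ at $N\ge3$ points. Some open sector of half-angle $\alpha=\pi/N$, about a unit vector $e$, contains none of them. Put $\hat F(y)=(y_1,y_2,e^\top y/\cos\alpha)$. Then $g\circ\hat F=f$ outside the sector, so the rule cannot distinguish the two objectives. At $y=\Delta e$ they differ by $(1/\cos\alpha-1)\Delta$. Hence no fixed number of values of $f$ gives error $o(\Delta)$, even for linear inner maps.\qed
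\end{example}

\section{Subdifferential Approximations}\label{sec:subdiff}

The second bound of \cite{Hare} compares the Jacobians of $F$ and $\tilde F$. Here these need not be close, even after applying an element of $G$. We instead compare them one direction at a time, allowing a different group element for each direction.

Since $\bar x$ is sampled, every consistent model sends $\bar x$ into the orbit of $F(\bar x)$. The consistent models form a closed set, so one of them has least Jacobian norm.

\begin{theorem}[Subdifferential Approximations]\label{thm:subdiff}
In the setting of Theorem \ref{thm:values}, let $\tilde F_\Delta$ be a consistent model of least Jacobian norm. Put $z=F(\bar x)$ and $M=\max\{\|w\|:w\in\partial g(z)\}$. There is a constant $c_z$, depending only on $G$ and the orbit of $z$, such that the Hausdorff distance between $\partial f(\bar x)$ and $\partial\tilde f_\Delta(\bar x)$ is at most
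\[
M\bigl(2C_GKn+c_z\|\nabla F(\bar x)\|^2\bigr)\,r.
\]
In particular, since $r\le\Delta$, this distance is $O(\Delta)$.
\end{theorem}

\begin{proof}
Composing $\tilde F_\Delta$ with an element of $G$ changes neither $\tilde f_\Delta$ nor consistency, so assume $\tilde F_\Delta(\bar x)=z$. Write $J$ and $\tilde J$ for the Jacobians at $\bar x$. As $A_0$ is consistent, $\|\tilde J\|\le\|J\|$. By the chain rule \cite[Thm 10.6]{RW},
\[
\partial f(\bar x)=J^\top\partial g(z),\qquad\partial\tilde f_\Delta(\bar x)=\tilde J^\top\partial g(z).
\]
Let $\Pi$ be the orthogonal projection onto the normal space to the orbit at $z$. The set $\partial g(z)$ is invariant under $G_z$. Each $w\in\partial g(z)$ satisfies $w^\top(\gamma z-z)\le0$ for all $\gamma\in G$, and so $\Pi w=w$. The orbit is a compact submanifold diffeomorphic to $G/G_z$. Hence there is $c$, depending only on the orbit, with
\begin{equation}\label{eq:orbitgeom}
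\|\Pi(\gamma z-z)\|\le c\|\gamma z-z\|^2,\qquad\dist(\gamma,G_z)\le c\|\gamma z-z\|\qquad\text{for all }\gamma\in G.
\end{equation}

Fix a unit vector $e\in\R^n$. Choose $\gamma\in G$ to minimize the norm of
\[
b=z+rJe-\gamma(z+r\tilde Je).
\]
By \eqref{eq:main}, $\|b\|\le2C_GKnr^2$. Comparison with the identity gives $\|b\|\le2r\|J\|$, and so $\|\gamma z-z\|\le4r\|J\|$. Let $\gamma_0\in G_z$ be nearest to $\gamma$. Then
\[
r(Je-\gamma_0\tilde Je)=b+(\gamma z-z)+r(\gamma-\gamma_0)\tilde Je,
\]
and \eqref{eq:orbitgeom} yields
\[
\|\Pi(Je-\gamma_0\tilde Je)\|\le\bigl(2C_GKn+20c\|J\|^2\bigr)r.
\]
The support functions of the two subdifferentials at $e$ are
\[
\max_{w\in\partial g(z)}w^\top\Pi Je\qquad\text{and}\qquad\max_{w\in\partial g(z)}w^\top\Pi\gamma_0\tilde Je.
\]
They differ by at most $M$ times the last bound. The Hausdorff distance between compact convex sets is the largest difference of their support functions on unit vectors. So $c_z=20c$ has the required property.
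\end{proof}

The constant $c_z$ may be large when $z$ is close to a point of higher symmetry. However, it is known after the evaluation at $\bar x$, before $r$ has to be chosen. Given a bound $\Gamma\ge\|\nabla F(\bar x)\|$, the choice $r=\Delta K/(K+c_z\Gamma^2)$ gives Hausdorff distance at most $(2C_Gn+1)MK\Delta$. This bound does not involve $c_z$, and the number of evaluations is still at most $C_Gn$.

\section{Conclusions and Extensions}

Both error bounds of \cite{Hare} can be achieved when the inner function is observed only up to a compact group of symmetries of the outer function. The cost is $O(n)$ evaluations, as for linear interpolation. For finite groups, a fixed sample set gives function values to order $\Delta^2$. For infinite groups, a fixed number of points chosen in advance cannot do better than order $\Delta^{3/2}$.

The proof of Proposition \ref{prop:inside} allows two extensions. First, it uses consistency only with the tolerance $\eta(y)$. With that tolerance, Theorems \ref{thm:orbit} and \ref{thm:values} remain valid when each reported orbit is in error by up to $Kr^2$. Second, suppose $F$ is within $K\|y-\bar x\|^{p+1}$ of a polynomial map of degree $p$. Use models of degree $p$, start from a sample set that is poised for that degree, and take $\eta(y)=K(\|y-\bar x\|^2+r^2)^{(p+1)/2}$. The same proof gives orbit error $O(K\Delta^{p+1})$ from a number of evaluations depending only on $n$, $p$ and $G$.

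Our results count evaluations only. They assume that $K$ is known, and they give neither an explicit value of $C_G$ nor an efficient way to compute the sample points and the model. Finding practical rules for particular groups is a natural next step.

\end{document}
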